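# The n/log n Threshold for Separation in Wireless Uplinks With Partial Channel Knowledge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ribeiro and Giannakis proved that wireless networking problems with continuous fading have no duality gap when powers may depend on the whole fading vector. This paper asks how widely the fading must be known. We consider a single-packet uplink with $n$ on–off terminals, average power budgets $1/n$, and independent gains. Each terminal acts only on the current gains it knows, and each gain is known to at most $k$ terminals. If $k=o(n/\log n)$, the duality gap is at least $1/e-o(1)$, however the knowledge is distributed. If $k=\omega(n/\log n)$, a suitable distribution makes the gap vanish. The lower bound rests on a local lemma for functions of independent variables that does not limit how many variables each function reads. The construction extends to a class of multihop networks with $O(n)$ links, boundedly many simultaneous transmissions, and spare gains available for coordination.**

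***Index Terms*—Channel state information, fading, Lagrangian duality, local lemma, random access.**

## I. Introduction

Continuous fading can do the work of time sharing. To mix two power allocations, a network uses one on some fading states and the other on the rest. This requires the terminals to agree on which allocation is in force. Agreement is automatic if they all observe the fading vector. The subject of this paper is how much of that common knowledge can be removed.

### A. Related Work

Ribeiro and Giannakis [1] used Lyapunov's convexity theorem to prove that a general nonconvex networking problem has zero duality gap, and deduced that layering is optimal. Related results for spectrum allocation appear in [2], [3]. In [1], every power may depend on every gain. At the opposite extreme, Qin and Berry [4] and Hu and Ribeiro [5] study terminals with local channel knowledge, for which contention causes a loss. We consider the patterns of knowledge between these extremes.

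Functions of independent variables form a *read-$k$ family* if each variable is read by at most $k$ of them. The inequalities of Finner [6] and of Gavinsky, Lovett, Saks, and Srinivasan [7] bound from above the probability that no event in such a family occurs. A duality gap requires a bound from below.

The usual lower bounds are the Lovász local lemma, its optimal form due to Shearer [8] (see also [9]), and an inequality of Dubickas [10, eq. (2.7)]. They need a sparse dependency graph. In our problem, if each terminal knows at most $d$ gains, Dubickas' inequality has an error of order $dk/n$. Under channel reciprocity, however, every pair of terminals knows its mutual gain. The dependency graph is then complete although $k=2$, and these bounds give nothing. Extensions to weak dependence [9], [10] assume control of each event jointly with many others, which an arbitrary power allocation does not directly supply. Our inequality replaces $d$ by $O(\log n)$ without such an assumption.

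Two further results are close in spirit. If $n$ subcubes of measure $1/n$ are disjoint, each fixes $\log_2 n$ bits and disagrees with all the others, so some bit is fixed by $\Omega(n/\log n)$ of them. Counting of this kind is familiar from [11]. Kahn, Saks, and Smyth [12] proved that an approximate partition into subcubes forces substantial overlap among their sets of variables. Neither result constrains general events whose sets of variables all overlap.

Our construction uses the random cycles of Benjamini, Schramm, and Wilson [13], who introduced them to build Boolean functions whose inputs are rarely read. The ensemble is theirs; here it selects transmitters.

### B. Organization and Contributions

Section II formulates the problem, and Section III states the main result. The contributions are as follows.

**Threshold.** Theorem 1 places the transition of the uplink's duality gap at $k\asymp n/\log n$. For perfect capture, it also determines the improvement over independent random access up to absolute constants, for every $k$.

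**Local lemma.** Theorem 2, proved in Section IV, supplies the lower bound. Its proof follows Shearer's polynomial along a martingale while building the graph adaptively. The construction in Section V shows that the order of its error term cannot be improved.

**Extensions.** Section VI shows that $k=O(n/\log n)$ achieves any fixed relative gap in a class of multihop networks. Section VII finds the same threshold for the sum rate of an on–off Gaussian uplink with Rayleigh fading.

## II. Problem Formulation

Terminals $i\in[n]:=\{1,\dots,n\}$ send to one receiver. The fading vector $\boldsymbol h=(h_1,\dots,h_m)$ has independent entries with continuous distributions. The first $n$ entries are the uplink gains and have a common cdf $F$. The other $\binom n2$ are the gains between pairs of terminals.

A *knowledge pattern* is a list $\mathcal K=(K_1,\dots,K_n)$ of subsets of $[m]$. Its *spread* is the largest number of these sets that contain a common index. Under a *policy* for $\mathcal K$, terminal $i$ uses a power $p_i(\boldsymbol h)\in\{0,1\}$ that is a measurable function of $(h_t)_{t\in K_i}$. The sizes of the sets $K_i$ are unrestricted.

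As in [1], powers depend only on the current fading. In particular, they do not depend on a common slot index, which would supply time sharing from outside the model.

### A. Physical Layer

Let $C_i(\boldsymbol h,\boldsymbol p)\ge0$ be the rate of terminal $i$. We call the receiver *single-packet* if silent terminals have rate 0, a lone transmitter has rate 1, and the rates always sum to at most 1.

One example is the collision channel, in which simultaneous transmissions all fail. Another is *perfect capture*, in which the transmitter with the largest uplink gain obtains rate 1.

The networking problem is

$$
\begin{aligned}
\mathsf P(\mathcal K)=\sup\ &\sum_i a_i\\
\text{s.t. }\ &a_i\le \mathbb E[C_i(\boldsymbol h,\boldsymbol p(\boldsymbol h))],\qquad \mathbb E[p_i(\boldsymbol h)]\le 1/n,
\end{aligned}\tag{1}
$$

where $a_i\in[0,1]$ and $\boldsymbol p$ is a policy for $\mathcal K$. Apart from the restriction on knowledge, this is the single-hop case of [1, eqs. (9)–(12)] with linear utilities and the intermediate variables eliminated.

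### B. Lagrange Dual Problem

The dual value is $\mathsf D(\mathcal K)=\inf_{\boldsymbol\lambda,\boldsymbol\mu\ge0}g(\boldsymbol\lambda,\boldsymbol\mu)$, where

$$
g(\boldsymbol\lambda,\boldsymbol\mu)=\sup_{\boldsymbol a,\boldsymbol p}\sum_i\Big[a_i+\lambda_i(\mathbb E C_i-a_i)+\mu_i(1/n-\mathbb E p_i)\Big].\tag{2}
$$

The supremum is again restricted to policies for $\mathcal K$.

Taking $\lambda_i=1$ and $\mu_i=0$ gives $\mathsf D(\mathcal K)\le1$. Conversely, every pattern permits the $n$ constant policies in which one terminal transmits. Put $\boldsymbol a=\boldsymbol p$ in each. For any multipliers, the Lagrangian averages to 1 over these choices. Hence $\mathsf D(\mathcal K)=1$.

The smallest duality gap attainable with spread at most $k$ is therefore

$$
\Gamma_k:=\min_{\mathcal K:\ \mathrm{spread}\le k}\big[1-\mathsf P(\mathcal K)\big].\tag{3}
$$

A gain known to everyone can select a uniformly random transmitter, so $\Gamma_n=0$, in agreement with [1]. Thus $\Gamma_k$ is also the throughput lost relative to global knowledge.

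## III. Limits of Dual Relaxation

Write

$$
\beta_n:=(1-1/n)^n,\qquad \tau:=\frac{(k-1)\ln n}{n}.
$$

The number $\beta_n$ is the probability of an idle slot under independent random access, and it tends to $1/e$.

**Theorem 1:** Consider the uplink of Section II with $n\ge4$ and $1\le k\le n$. For every single-packet receiver,

$$
\beta_n-10\tau\ \le\ \Gamma_k\ \le\ 3e^{-\tau/23}.\tag{4}
$$

For perfect capture it also holds that

$$
\Gamma_k\le\beta_n e^{-\tau/500}.\tag{5}
$$

Under perfect capture, it follows that $\beta_n-\Gamma_k=\Theta(\min\{\tau,1\})$. In particular, $\Gamma_k\to1/e$ if and only if $k=o(n/\log n)$.

The lower bound applies even if every terminal knows an $n^{-0.01}$ fraction of all gains, provided these are evenly distributed. The upper bound shows that the gap can vanish when each gain is known to only a vanishing fraction of the terminals. Dividing the terminals into independent groups of size $k=o(n)$ cannot do this, because the idle probability remains at least $1/e-o(1)$.

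The lower bound comes from the following inequality.

**Theorem 2:** Let $h_1,\dots,h_m$ be independent real random variables. For $i\in[n]$, let $f_i\in[0,1]$ be a measurable function of $(h_t)_{t\in K_i}$, with mean $q_i$. Suppose that

$$
\sum_{j\ne i:\ t\in K_j}q_j\le L\qquad\text{for all }i\text{ and all }t\in K_i.
$$

Then, with $0\ln(1/0):=0$,

$$
\mathbb E\prod_i(1-f_i)\ \ge\ \prod_i(1-q_i)-10L\sum_i q_i\ln\frac1{q_i}.\tag{6}
$$

*Proof (of the lower bound in Theorem 1):* For a feasible policy of spread at most $k$, take $f_i=p_i$. Then $q_i\le1/n$, and we may take $L=(k-1)/n$. The function $q\ln(1/q)$ increases on $[0,1/e]$, so (6) shows that all terminals are silent with probability at least $\beta_n-10\tau$. The sum rate is 0 on this event and at most 1 elsewhere. ∎

Since $m$ does not appear in (6), the lower bound survives the addition of any finite number of independent variables of spread at most $k$. For example, every set of $k$ terminals may be given its own continuous random variable.

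## IV. A Local Lemma Without a Degree Bound

For a graph $G$ on $[n]$, a set $A\subseteq[n]$, and $\boldsymbol y\in[0,1]^n$, define

$$
Z_G^A(\boldsymbol y):=\sum_{\substack{S\subseteq A\\ S\text{ independent in }G}}(-1)^{|S|}\prod_{i\in S}y_i,
\qquad
\Phi_G(\boldsymbol y):=\max\Big\{0,\ \min_{A\subseteq[n]}Z_G^A(\boldsymbol y)\Big\}.
$$

The polynomials $Z_G^A$, and their monotonicity where they are all positive, come from [8], [9]. Here $G$ will not be a dependency graph. It will record the pairs of functions on which shared variables have so far had a large effect.

**Lemma 1:** The function $\Phi_G$ has the following properties.

(a) $\Phi_G(\boldsymbol y)\le\prod_i(1-y_i)$, with equality if $G$ has no edges.

(b) Adding an edge $ij$ to $G$ decreases $\Phi_G(\boldsymbol y)$ by at most $y_iy_j$.

(c) If $\boldsymbol y\pm\boldsymbol\Delta\in[0,1]^n$, then

$$
\frac{\Phi_G(\boldsymbol y+\boldsymbol\Delta)+\Phi_G(\boldsymbol y-\boldsymbol\Delta)}2\ \ge\ \Phi_G(\boldsymbol y)-\sum_{i<j:\ ij\notin G}|\Delta_i\Delta_j|.
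$$

*Proof:* Let $N[i]$ consist of $i$ and its neighbors. For $i\in A$,

$$
Z_G^A=Z_G^{A\setminus\{i\}}-y_iZ_G^{A\setminus N[i]}.\tag{7}
$$

Where $\Phi_G>0$, all the polynomials are positive, so (7) shows that $Z_G^A$ is nonincreasing in $A$. Since $Z_G^\emptyset=1$, at such points

$$
0<\Phi_G=Z_G^{[n]}\le Z_G^A\le1\qquad\text{for all }A.\tag{8}
$$

For (a), we may assume $\Phi_G(\boldsymbol y)>0$. Monotonicity and (7) give $Z_G^A\le(1-y_i)Z_G^{A\setminus\{i\}}$, and we iterate. If there are no edges, $Z_G^A=\prod_{i\in A}(1-y_i)$, which gives equality.

For (b), we may again assume $\Phi_G(\boldsymbol y)>0$. Adding the edge changes $Z_G^A$ only if $i,j\in A$. In that case it subtracts $y_iy_jZ_G^{A\setminus(N[i]\cup N[j])}$, which is at most $y_iy_j$ by (8).

For (c), let $B$ denote the sum in the statement, and put $\phi(z):=\Phi_G(\boldsymbol y+z\boldsymbol\Delta)$ on $[-1,1]$. This function is continuous and nonnegative. Near a point where it is positive, it is a polynomial, and (8) gives

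$$
\phi''(z)=2\sum_{i<j:\ ij\notin G}\Delta_i\Delta_j\,Z_G^{[n]\setminus(N[i]\cup N[j])}(\boldsymbol y+z\boldsymbol\Delta)\ge-2B.
$$

Fix $B'>B$ and let $\psi(z):=\phi(z)+B'z^2$. At every interior $z$,

$$
\psi(z+w)+\psi(z-w)>2\psi(z)\qquad\text{for all small }w>0.
$$

If $\phi(z)>0$, this follows from the second derivative. If $\phi(z)=0$, it follows from $\phi\ge0$. Therefore $\psi$ minus its chord has no interior maximum, and $\psi(0)\le[\psi(1)+\psi(-1)]/2$. Let $B'\downarrow B$. ∎

*Proof (of Theorem 2):* We first reduce to fair signs. Represent each $h_t$ as a function of an independent uniform variable on $[0,1]$. Replace each $f_i$ by its conditional expectation given the first $d$ binary digits of all these variables. This preserves $q_i$. It also preserves the hypothesis on $L$, since a digit is read only by the functions that read its variable. By martingale convergence, the left side of (6) converges to its original value as $d\to\infty$. We may thus assume that the variables are independent uniform signs $x_1,\dots,x_m$.

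Let $Y_i^t:=\mathbb E[f_i\mid x_1,\dots,x_t]$, and write

$$
Y_i^t=Y_i^{t-1}(1+\alpha_i^tx_t),\qquad \Delta_i^t:=Y_i^{t-1}\alpha_i^t,
$$

with $\alpha_i^t:=0$ when $Y_i^{t-1}=0$. Then $|\alpha_i^t|\le1$, and $\alpha_i^t=0$ for $t\notin K_i$. Both $Y_i^{t-1}$ and $\alpha_i^t$ depend only on the signs in $K_i$ that precede $t$.

Define

$$
\chi(\alpha):=\tfrac12\big[(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)\big]\ge\alpha^2/2
$$

and $I_i^t:=\mathbb E[Y_i^{t-1}\chi(\alpha_i^t)]\ge0$. The number $I_i^t$ is the expected increment of $Y_i\ln Y_i$ at step $t$. Consequently,

$$
\sum_tI_i^t=\mathbb E[f_i\ln f_i]-q_i\ln q_i\le q_i\ln(1/q_i).\tag{9}
$$

Now fix a pair $i\ne j$ and put $K:=K_i\cap K_j$. Factor $Y_i^t=q_iu_i^tv_i^t$, where

$$
u_i^t:=\prod_{t'\le t,\ t'\in K}(1+\alpha_i^{t'}x_{t'}),\qquad
v_i^t:=\prod_{t'\le t,\ t'\notin K}(1+\alpha_i^{t'}x_{t'}).
$$

Factor $Y_j^t$ in the same way. These factors depend on the pair, although the notation omits it. Let $\sigma_{ij}$ be the first time that $\max\{u_i^t,u_j^t\}>3$, with $\sigma_{ij}=\infty$ if this never happens. Define the cost of the pair as

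$$
\kappa_{ij}:=\mathbb E\sum_{t=1}^m\Big(|\Delta_i^t\Delta_j^t|\,\mathbb I\{t\le\sigma_{ij}\}+Y_i^tY_j^t\,\mathbb I\{t=\sigma_{ij}\}\Big).\tag{10}
$$

**Lemma 2:** Every pair satisfies

$$
\kappa_{ij}\le10\sum_{t\in K_i\cap K_j}\big(q_jI_i^t+q_iI_j^t\big).
$$

We finish the proof of the theorem and then return to the lemma.

Let $G_t$ have an edge $ij$ exactly when $\sigma_{ij}\le t$. Given the first $t-1$ signs, $\boldsymbol Y^t$ is equally likely to be $\boldsymbol Y^{t-1}+\boldsymbol\Delta^t$ or $\boldsymbol Y^{t-1}-\boldsymbol\Delta^t$. Apply Lemma 1(c) with the graph $G_{t-1}$, and then Lemma 1(b) to each edge added at time $t$. Taking expectations and summing over $t$ gives

$$
\mathbb E\,\Phi_{G_m}(\boldsymbol Y^m)\ge\Phi_{G_0}(\boldsymbol Y^0)-\sum_{i<j}\kappa_{ij}.
$$

The graph $G_0$ has no edges, $Y_i^0=q_i$, and $Y_i^m=f_i$. Lemma 1(a) therefore yields

$$
\mathbb E\prod_i(1-f_i)\ge\prod_i(1-q_i)-\sum_{i<j}\kappa_{ij}.
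$$

Finally, Lemma 2 and (9) give

$$
\sum_{i<j}\kappa_{ij}\le10\sum_i\sum_{t\in K_i}I_i^t\sum_{j\ne i:\ t\in K_j}q_j\le10L\sum_iq_i\ln(1/q_i).
$$

This proves (6). ∎

*Proof (of Lemma 2):* We may assume $q_i,q_j>0$. If $t\notin K$, at least one of $\alpha_i^t,\alpha_j^t$ is zero. Hence $v_i^tv_j^t$ is a nonnegative martingale of mean 1. Let $Q$ be the probability measure with density $v_i^mv_j^m$. Under $Q$, each sign in $K$ is still fair given the preceding signs.

Write $\sigma=\sigma_{ij}$. Since $\Delta_i^t\Delta_j^t=0$ for $t\notin K$, (10) becomes

$$
\frac{\kappa_{ij}}{q_iq_j}
=\mathbb E_Q\sum_{t\in K,\ t\le\sigma}u_i^{t-1}u_j^{t-1}|\alpha_i^t\alpha_j^t|
+\mathbb E_Q\big[u_i^\sigma u_j^\sigma;\ \sigma\le m\big].\tag{11}
$$

Let $\eta(u):=u\ln u-u+1\ge0$. Under $Q$, the process $\eta(u_i^t)$ is a submartingale starting at 0. Its conditional increment is $u_i^{t-1}\chi(\alpha_i^t)$ for $t\in K$ and is zero otherwise. Thus

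$$
d_i:=\mathbb E_Q\,\eta(u_i^m)=\sum_{t\in K}\mathbb E_Q\big[u_i^{t-1}\chi(\alpha_i^t)\big]
=\frac1{q_i}\sum_{t\in K}\mathbb E\big[v_j^{t-1}Y_i^{t-1}\chi(\alpha_i^t)\big].
$$

In the last expectation, condition on all the signs in $K_i$. This fixes $Y_i^{t-1}\chi(\alpha_i^t)$. The process $v_j$ changes only at indices in $K_j\setminus K_i$, whose signs remain independent and fair. Its conditional mean is therefore 1. Defining $d_j$ symmetrically, we obtain

$$
q_id_i=\sum_{t\in K}I_i^t,\qquad q_jd_j=\sum_{t\in K}I_j^t.\tag{12}
$$

For $t\le\sigma$, both $u_i^{t-1}$ and $u_j^{t-1}$ are at most 3. Since $|\alpha\alpha'|\le\chi(\alpha)+\chi(\alpha')$,

$$
u_i^{t-1}u_j^{t-1}|\alpha_i^t\alpha_j^t|\le3u_i^{t-1}\chi(\alpha_i^t)+3u_j^{t-1}\chi(\alpha_j^t).
$$

The first term of (11) is thus at most $3(d_i+d_j)$.

If $\sigma\le m$, then $u:=\max\{u_i^\sigma,u_j^\sigma\}$ lies in $(3,6]$, because one step at most doubles it. On $[3,6]$ we have $u^2\le7\eta(u)$. Indeed, $7\eta(3)>9$, and the derivative $7\ln u-2u$ of the difference is concave and positive at both endpoints. It follows that

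$$
u_i^\sigma u_j^\sigma\le7\eta(u_i^\sigma)+7\eta(u_j^\sigma).
$$

By optional stopping, the second term of (11) is at most $7(d_i+d_j)$. Add the two bounds and use (12). ∎

## V. Electing a Transmitter From the Fading

### A. Cyclic Elections

The following is the nonmonotone ensemble of [13], written in terms of words. Fix integers $1\le r<W$. For each $t\in\mathbb Z_W$ and $w\in\{0,1\}^r$, let $b_{t,w}$ be an independent fair bit. A cyclic word $z\in\{0,1\}^{\mathbb Z_W}$ *consults* the $W$ bits $b_{t,(z_{t-r},\dots,z_{t-1})}$. It is *elected* if

$$
b_{t,(z_{t-r},\dots,z_{t-1})}=z_t\qquad\text{for every }t.
$$

Each word is elected with probability $2^{-W}$, and each bit is consulted by $2^{W-r}$ words. Let $\nu$ be the probability that a uniform cyclic word contains a one followed by $r$ zeros.

**Lemma 3:**

(a) Distinct words that consult a common bit cannot both be elected.

(b) Each word shares a bit with exactly $\nu2^W$ other words. It is the only elected word with probability at least $\nu2^{-W}$.

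(c) $\nu\ge1-\exp(-W/2^{r+3})$.

*Proof:* If two elected words consult the same bit at position $t$, they agree at $t$, so they consult the same bit at $t+1$. Continuing around the cycle shows that they are equal. This proves (a).

Distinct words share a bit exactly when their sum modulo 2 contains $r$ consecutive zeros. That sum is nonzero, so this is equivalent to containing a one followed by $r$ zeros. The count in (b) follows. Now condition on the election of $z$. By (a), the words sharing a bit with $z$ are excluded. At most $(1-\nu)2^W$ others remain, each with conditional election probability $2^{-W}$. A union bound completes (b).

For (c), two occurrences of the pattern cannot overlap, so together they need $2r+2$ positions. If $W<2r$, it follows that $\nu=W2^{-r-1}$, which suffices. Otherwise take $\lfloor W/2r\rfloor\ge W/4r$ disjoint blocks of length $2r$. Each contains the pattern with probability $r2^{-r-1}$, independently of the others. Hence $1-\nu\le\exp(-W/2^{r+3})$. ∎

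### B. Power Allocation

Suppose $2^W\le n$. Obtain each bit $b_{t,w}$ by comparing a different inter-terminal gain with its median. There are enough such gains, since $W2^r\le W2^{W-1}\le\binom n2$.

Assign a group of $\gamma:=\lfloor n/2^W\rfloor$ terminals to each word, using disjoint groups. Members know their group's uplink gains and the gains behind their word's bits. If the word is elected, the member with the largest uplink gain $h_{\max}$ transmits, provided that

$$
F(h_{\max})^\gamma>1-\gamma2^W/n.\tag{13}
$$

The left side of (13) is uniform on $[0,1]$. By symmetry, every assigned terminal transmits with probability exactly $1/n$. The pattern has spread at most $\gamma2^{W-r}$.

*Proof (of the upper bound in (4)):* The bound is trivial if $\tau<4$. Otherwise choose

$$
W=\lceil\tfrac12\log_2n\rceil,\qquad r=\max\{1,\lceil\log_2(n/k)\rceil\},
$$

and keep the unassigned terminals silent. Then $2^W<2\sqrt n\le n$, and

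$$
r<2^r\le2n/k\le(2\ln n)/\tau\le W.
$$

The spread is at most $n/2^r\le k$. Also, $W/2^{r+3}\ge\tau/(32\ln2)\ge\tau/23$.

By Lemma 3, exactly one terminal transmits with probability at least $\nu\gamma2^W/n$. Since $\tau\le\ln n$,

$$
\Gamma_k\le(1-\nu)+2^W/n\le e^{-\tau/23}+2n^{-1/2}\le3e^{-\tau/23}.
$$

This completes (4). ∎

*Proof (of (5)):* For $k=1$, use independent random access. For $k\ge2$, choose

$$
W=\lfloor\log_2n\rfloor,\qquad r=\max\{1,W-\lfloor\log_2k\rfloor\}.
$$

Then $r<W$, $\gamma=1$, and the spread is at most $k$. Let each unassigned terminal use its own gain to transmit with probability $q:=1/n$. We have $2^{-r}\ge k/(2n)$, and $W\ge\ln n$ for $n\ge4$. Thus $\nu\ge1-e^{-\tau/16}$.

Join two terminals if they read a common gain. Joined terminals never transmit together, and the graph has $\nu4^W/2\ge\nu n^2/8$ edges. This is the extremal situation of [8], in which idle probabilities obey an exact recursion. Let $\rho(A)$ be the probability that all terminals in $A$ are silent. For $i\notin A$,

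$$
\rho(A\cup\{i\})=\rho(A)-q\,\rho(A\setminus N[i])\le(1-q)\rho(A).\tag{14}
$$

Suppose $i$ has $d$ neighbors in $A$. Applying the inequality $d$ times gives

$$
\rho(A\setminus N[i])\ge(1-q)^{-d}\rho(A)\ge(1+qd)\rho(A).
$$

Substitution in the equality of (14) yields $\rho(A\cup\{i\})\le(1-q)e^{-q^2d}\rho(A)$. Add the terminals one at a time, so that each edge is counted once. Under perfect capture only idle slots are lost, and therefore

$$
\Gamma_k\le\rho([n])\le\beta_n\exp\Big(-\frac{1-e^{-\tau/16}}8\Big).
$$

For $\tau\le55$, concavity gives $(1-e^{-\tau/16})/8\ge\tau/500$. For $\tau\ge55$, use (4) and $\beta_n\ge(3/4)^4$, which give $3e^{-\tau/23}\le\beta_ne^{-\tau/500}$. ∎

## VI. Approximate Separation in Multihop Networks

An election can select a whole schedule. Consider a network as in [1], with $n$ terminals and $\ell$ links. Each terminal chooses its powers from a finite set that includes silence. Link rates are nonnegative and have finite means.

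A *schedule* is a fixed choice of powers for all terminals. Its *size* is the number of terminals that transmit. *Spare gains* are independent, continuously distributed gains that are also independent of all gains entering the link rates.

**Theorem 3:** Let $M:=n+\ell+1$, and suppose that $3M$ spare gains are available. Fix $s\ge1$, $0<\varepsilon<1$, and any time sharing of schedules of size at most $s$. There is a policy that reads only spare gains, has spread at most

$$
\frac{96\ln(2/\varepsilon)}{\varepsilon}\cdot\frac{sM}{\lfloor\log_2M\rfloor},\tag{15}
$$

and gives every link at least $1-\varepsilon$ times its average rate under the time sharing. No terminal uses more average power than under the time sharing.

*Proof:* By Carathéodory's theorem, the $n+\ell$ average powers and rates can be reproduced by $M$ of the schedules, with weights $\pi_1,\dots,\pi_M$, some possibly zero.

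Put $W:=\lfloor\log_2M\rfloor$ and $\theta:=8\ln(2/\varepsilon)$. If $W<2\theta$, then (15) exceeds $n$, and one gain known to everyone implements the time sharing. Otherwise let $r\ge1$ be the largest integer with $2^r\le W/\theta$. Then $r<W$, $2^r>W/(2\theta)$, and $\nu\ge1-\varepsilon/2$.

Partition $[0,1)$ into $M$ intervals of lengths $(1-\varepsilon/2)\pi_j+\varepsilon/(2M)$. In interval $j$, label a portion of length $(1-\varepsilon/2)\pi_j$ with schedule $j$, and label the remainder with silence.

Separately, partition $[0,1)$ into $2^W$ equal cells, one for each word. A cell has length less than $2/M$, so it meets at most $4/\varepsilon+2\le6/\varepsilon$ intervals. The terminals active in the corresponding schedules are the *followers* of that word. There are at most $6s/\varepsilon$ of them.

Followers know the bits consulted by their word. They also know one further spare gain, which selects a uniform point in the word's cell. A terminal that follows exactly one elected word uses the powers prescribed by the label of that point. All other terminals are silent. This uses $W2^r+2^W\le W^2+M\le3M$ spare gains. The spread is at most $(6s/\varepsilon)2^{W-r}$, which is bounded by (15).

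Each word is elected with probability $2^{-W}$. Summing over words shows that every average power is at most $1-\varepsilon/2$ times its target. When a word is the only one elected, its selected schedule is carried out exactly. By Lemma 3(b) and the independence of the spare gains, every link obtains at least a fraction $\nu(1-\varepsilon/2)\ge1-\varepsilon$ of its target rate. ∎

**Corollary 1:** For a network as in Theorem 3, consider problem [1, eqs. (9)–(12)] with power budgets, no power costs, and no minimum rates. Let the utilities be continuous, concave, and zero at zero. Suppose all link rates vanish when more than $s$ terminals transmit. Then some pattern of spread at most (15) satisfies

$$
\mathsf P\ge(1-\varepsilon)\mathsf D.
$$

*Proof:* A policy that reads only spare gains induces a time sharing of schedules. The Lagrangian is affine in its weights, and every constant schedule is an admissible policy. Hence all patterns of spare gains have the same dual function as the time-sharing problem.

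That problem is feasible and maximizes a continuous concave function over a compact convex set, subject to linear constraints. By the minimax theorem, its value equals $\mathsf D$.

Take an optimal time sharing and replace schedules of size greater than $s$ by silence. Apply Theorem 3. Multiplying the arrival rates, routing variables, and capacities by $1-\varepsilon$ gives a feasible point for the resulting policy. By concavity, its utility is at least $(1-\varepsilon)\mathsf D$. ∎

For $\ell=O(n)$ and fixed $s$ and $\varepsilon$, the spread in Corollary 1 is $O(n/\log n)$. The collision uplink belongs to this class for large $n$. Theorem 1 therefore shows that this order is optimal over the class whenever $\varepsilon<1/e$.

## VII. Rayleigh Fading With Multiuser Decoding

The threshold also appears when the receiver decodes simultaneous transmissions. Keep the policies and power budgets of Section II, and let the uplink gains be exponential with mean 1. Let $S_k$ be the supremum of the Gaussian sum rate

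$$
\mathbb E\ln\Big(1+\sum_ih_ip_i(\boldsymbol h)\Big)
$$

over feasible policies of spread at most $k$.

**Corollary 2:** As $n\to\infty$,

$$
\frac{S_k}{\ln\ln n}\longrightarrow
\begin{cases}
1-1/e,&k=o(n/\log n),\\
1,&k=\omega(n/\log n).
\end{cases}
$$

*Proof:* Under the budget $\mathbb Ep_i\le1/n$, the mean $\mathbb E[h_ip_i]$ is largest when terminal $i$ transmits on $\{h_i>\ln n\}$. Hence $\mathbb E\sum_ih_ip_i\le1+\ln n$. If some terminal transmits with probability $\pi>0$, Jensen's inequality bounds the sum rate by

$$
\pi\ln\Big(1+\frac{1+\ln n}{\pi}\Big)\le\pi\ln(2+\ln n)+1.
$$

Theorem 2 gives $\pi\le\min\{1,1-\beta_n+10\tau\}$, which proves both upper bounds.

The policy $p_i=\mathbb I\{h_i>\ln n\}$ has spread 1 and sum rate at least $(1-\beta_n)\ln\ln n$. This proves the first limit.

For the second, use the policy from the upper bound in (4). With probability tending to 1, exactly one word is elected and the best member of its group transmits. Groups have $\gamma\ge\sqrt n/2-1$ members, and their uplink gains are independent of the election. The best gain in the elected group is below $\frac14\ln n$ with probability at most $\exp(-\gamma n^{-1/4})$, which tends to 0. The sum rate is therefore at least $(1-o(1))\ln\ln n$. ∎

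## VIII. Concluding Remarks

In the networks studied here, the global channel knowledge assumed in [1] can be reduced by a logarithmic factor if a small duality gap is accepted. For the uplink, it cannot be reduced further. When each gain is known to $o(n/\log n)$ terminals, no feasible policy has asymptotically fewer idle slots than independent random access.

Two questions are not settled by these results. Theorem 1 does not decide whether the gap stays bounded away from zero for every fixed large $\tau$. The lower bound also uses the average power budgets, and we do not know whether the collision channel has the same threshold when these are replaced by a requirement of equal rates.
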